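# A Scalar Proof that Rényi Kernel Entropy Counts the Modes of a Sub-Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rényi kernel entropy (RKE) measures the diversity of a generative model. Its interpretation as a mode count rests on a theorem of Jalali, Li and Farnia: replacing each component of a sub-Gaussian mixture by its mean changes $\exp(-\mathrm{RKE})$ by at most $\sqrt{8\varepsilon}$, where $\varepsilon$ measures the spread of the components relative to the kernel bandwidth. Their argument compares covariance operators in an infinite-dimensional feature space. We prove the theorem with one Taylor expansion of the function $e^{-\|\mathbf u\|^2}$. Under the same hypotheses, we obtain the stronger bound $\min\{1,5\varepsilon\}$, whose order in $\varepsilon$ is optimal. Our proof uses only the variances of the components, and it avoids a step of the original argument that fails for some sub-Gaussian distributions.

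## 1 Introduction

A generative model can produce realistic samples and still miss entire clusters of the data. To detect this failure, Jalali, Li and Farnia [1] proposed the *Rényi kernel entropy (RKE)* score, whose exponential serves as an effective number of modes.

Their main theorem [1, Theorem 2] justifies this interpretation. It says that a mixture of narrow sub-Gaussian components has nearly the same score as the discrete distribution on the component means. The score is defined through a covariance operator, and the published argument proceeds by showing that the operators of the two distributions are close.

In this note, we show that no comparison of operators is needed. The quantity $\exp(-\mathrm{RKE})$ is the expectation of a smooth scalar function of the difference of two samples. When we expand that function around the difference of two component means, the linear term averages to zero and the remainder is bounded by the variances. The note provides:

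- A short, self-contained proof of the mode-counting theorem at full strength
- An improvement of its error bound from $\sqrt{8\varepsilon}$ to $\min\{1,5\varepsilon\}$, with a version for all finite-variance components
- A reduction of the companion Gaussian formula [1, Theorem 1] to a known convolution identity, with a corrected bandwidth constant

The results of [1] on relative entropy and finite-sample estimation are separate and are not treated here.

## 2 Related Work

Rényi entropies of kernel matrices were developed by Sanchez Giraldo, Rao and Principe [2] and applied to mode counting in [1]. Later work analyzes mixtures with components of bounded total variance. Zhang, Li and Farnia [3] compare the eigenvalues of the kernel covariance operator with the mode frequencies, and Jalali et al. [4] use Frobenius-norm estimates to treat conditional scores. These analyses control operators or their spectra. Our argument estimates only the number that appears in the theorem.

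The tools we use are classical. Taylor's theorem bounds the Jensen gap $\mathbb E f(Y)-f(\mathbb E Y)$ by a multiple of the variance; see Liao and Berg [5] and Gao, Sitharam and Roitberg [6]. The closest analogue of our argument is the second-order cubature bound for stationary quantizers, presented by Pagès [7, Section 4.2], in which the linear term also vanishes after conditioning. Our contribution is to apply this cancellation to pairs of mixture components and to show that, once truncated at 1, it implies the theorem of [1] for all parameter values.

The expected Gaussian kernel between two Gaussian distributions is also known, and appears for example in Muandet et al. [8, Table 1]. We claim no novelty for that formula or its derivation by convolution. We include it to identify the longer expression in [1] and to test the sharpness of our bound.

## 3 Preliminaries

### 3.1 Gaussian Kernel and Order-2 Entropy

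Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^d$. The Gaussian kernel of bandwidth $\sigma>0$ is

$$k_\sigma(\mathbf x,\mathbf y)=e^{-\|\mathbf x-\mathbf y\|^2/(2\sigma^2)}=\langle\phi(\mathbf x),\phi(\mathbf y)\rangle,$$

where the feature map $\phi$ takes values in the unit sphere of a Hilbert space. As in [1], the kernel covariance operator and the order-2 score of a random vector $\mathbf X$ are

$$C_X=\mathbb E\big[\phi(\mathbf X)\phi(\mathbf X)^\top\big],\qquad \mathrm{RKE}_2^{G_\sigma}(\mathbf X)=-\log\mathrm{Tr}(C_X^2).$$

### 3.2 Scalar Representation for Mixtures

Put $g(\mathbf u)=e^{-\|\mathbf u\|^2/\sigma^2}$ and let $\mathbf X'$ be an independent copy of $\mathbf X$. Expanding the square gives the standard identity, also recorded in [1, Theorem 5],

$$\mathrm{Tr}(C_X^2)=\mathbb E\,\mathrm{Tr}\big(\phi(\mathbf X)\phi(\mathbf X)^\top\phi(\mathbf X')\phi(\mathbf X')^\top\big)=\mathbb E\,\langle\phi(\mathbf X),\phi(\mathbf X')\rangle^2=\mathbb E\,g(\mathbf X-\mathbf X').$$

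Expectation and trace may be interchanged because $\|\phi\|=1$. For a mixture $\mathbf X\sim\sum_{i=1}^k\omega_iP_i$, the identity reads

$$\exp\big(-\mathrm{RKE}_2^{G_\sigma}(\mathbf X)\big)=\sum_{i,j=1}^k\omega_i\omega_j\,\mathbb E\,g(\mathbf X_i-\mathbf X_j'),\tag{1}$$

where $\mathbf X_i\sim P_i$ and $\mathbf X'_j\sim P_j$ are independent, including when $i=j$. The feature space plays no further role in our proofs.

## 4 Mode Counting for Multi-modal Distributions

### 4.1 Gaussian Components

For Gaussian components, each term of (1) can be evaluated exactly. We number the statements to match their counterparts in [1].

**Theorem 1.** *Let $\mathbf X\sim\sum_{i=1}^k\omega_i\mathcal N(\boldsymbol\mu_i,\Sigma_i)$ and $A_{i,j}=\big(I+\frac{2}{\sigma^2}(\Sigma_i+\Sigma_j)\big)^{-1}$. Then*

$$\mathrm{RKE}_2^{G_\sigma}(\mathbf X)=-\log\sum_{i,j=1}^k\omega_i\omega_j\sqrt{\det A_{i,j}}\;e^{-(\boldsymbol\mu_i-\boldsymbol\mu_j)^\top A_{i,j}(\boldsymbol\mu_i-\boldsymbol\mu_j)/\sigma^2}.$$

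*Proof.* See Appendix A.1. $\square$

Substituting isotropic covariances gives the following special case.

**Corollary 1.** *If $\Sigma_i=\sigma_i^2I$ and $a_{i,j}=1+2(\sigma_i^2+\sigma_j^2)/\sigma^2$, then*

$$\mathrm{RKE}_2^{G_\sigma}(\mathbf X)=-\log\sum_{i,j=1}^k\omega_i\omega_j\,a_{i,j}^{-d/2}\,e^{-\|\boldsymbol\mu_i-\boldsymbol\mu_j\|^2/(a_{i,j}\sigma^2)}.$$

In [1], $A_{i,j}$ is a five-term expression in the matrices $c\Sigma_i^{-1}$ and $c\Sigma_j^{-1}$. Appendix A.1 shows that this expression equals $(I+(\Sigma_i+\Sigma_j)/c)^{-1}$. The statement in [1] prints $c=2\sigma^2$, whereas its derivation, converted to bandwidth $\sigma$, gives the correct value $c=\sigma^2/2$. Also, $a_{i,j}$ should divide the exponent in [1, Corollary 1], as it does above.

### 4.2 Sub-Gaussian Components

We now state the main theorem, whose proof is independent of Section 4.1. For a mixture $\mathbf X\sim\sum_{i=1}^k\omega_iP_i$ with component means $\boldsymbol\mu_i$, define the approximation error

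$$\Delta=\bigg|\exp\big(-\mathrm{RKE}_2^{G_\sigma}(\mathbf X)\big)-\sum_{i,j=1}^k\omega_i\omega_j\,e^{-\|\boldsymbol\mu_i-\boldsymbol\mu_j\|^2/\sigma^2}\bigg|.$$

**Theorem 2.** *Assume that for every $i$ and every $\boldsymbol\beta\in\mathbb R^d$,*

$$\mathbb E\,e^{\boldsymbol\beta^\top(\mathbf X_i-\boldsymbol\mu_i)}\le e^{\|\boldsymbol\beta\|^2\sigma_i^2/2}.$$

*Set $\alpha_i=\sqrt{1+2\sigma_i^2/\sigma^2}$ and $\varepsilon=\sum_{i=1}^k\omega_i(1-\alpha_i^{-d})$. Then*

$$\Delta\le\min\{1,5\varepsilon\}.$$

*In particular, the bound of [1, Theorem 2] holds:*

$$\Delta\le\sqrt{\sum_{i=1}^k8\omega_i\big(1-\alpha_i^{-d}\big)}.$$

*Proof.* See Appendix A.2. $\square$

The first half of the proof does not use the sub-Gaussian hypothesis. For any components with finite total variances $v_i=\mathbb E\|\mathbf X_i-\boldsymbol\mu_i\|^2$, it gives

$$\Delta\le2\sum_{i=1}^k\omega_i\min\{1,v_i/\sigma^2\}.\tag{2}$$

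To see the mode count, take equal weights and means at pairwise distance at least $D$. The diagonal terms of the double sum contribute $1/k$, so

$$\bigg|\frac{k}{\exp\big(\mathrm{RKE}_2^{G_\sigma}(\mathbf X)\big)}-1\bigg|\le k\big(5\varepsilon+e^{-D^2/\sigma^2}\big).$$

For well-separated modes, the count therefore has small relative error once $\varepsilon\ll1/k$. The square-root bound guarantees this only for $\varepsilon\ll1/k^2$.

The linear order cannot be improved. For a single component $\mathcal N(\mathbf 0,t\sigma^2I)$, Corollary 1 gives

$$\Delta=1-(1+4t)^{-d/2}\sim2dt,\qquad\varepsilon=1-(1+2t)^{-d/2}\sim dt\qquad(t\to0).$$

Since $v_1/\sigma^2=dt$, this example also shows that the constant 2 in (2) is optimal.

### 4.3 Comparison with the Operator Argument

The argument in [1, Appendix A.3] introduces the covariance operator of the component means and bounds its Frobenius distance from $C_X$. This takes two operator-valued applications of Jensen's inequality and a norm computation for rank-two operators. The reverse triangle inequality and a difference of squares then convert the distance into a bound on $\Delta$, and the zero-covariance case of the Gaussian formula identifies the main term. We replace all of these steps by one scalar Taylor inequality.

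The operator argument also needs the estimate

$$\mathbb E\,e^{-\|\mathbf X_i-\boldsymbol\mu_i\|^2/\sigma^2}\ge\alpha_i^{-d},$$

which is the last step of its first chain of inequalities, after restoring a missing minus sign. This is an equality for $\mathcal N(\boldsymbol\mu_i,\sigma_i^2I)$, but it does not follow from the sub-Gaussian hypothesis. For a uniform random sign with $d=\sigma=\sigma_i=1$, the left side is $e^{-1}<0.37$ and the right side is $3^{-1/2}>0.57$.

Using $1-e^{-x}\le x$ at that step yields a valid bound, $\big(8d\sum_i\omega_i\sigma_i^2/\sigma^2\big)^{1/2}$, but this exceeds $\sqrt{8\varepsilon}$ whenever $\varepsilon>0$. Theorem 2 confirms that the bound stated in [1] is nevertheless true.

## 5 Conclusion

The mode-counting property of the order-2 RKE score follows from two facts about the squared Gaussian kernel: its values lie in $[0,1]$, and its Hessian is bounded. Using these facts directly shortens the proof and gives the optimal order of error. The argument relies on the pairwise representation (1), so it does not recover spectral results such as those of [3].

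## A Appendix

### A.1 Proof of Theorem 1

Let $\mathbf G\sim\mathcal N(\mathbf 0,\frac{\sigma^2}{2}I)$ be independent of $(\mathbf X_i,\mathbf X'_j)$. Its density is the even function $(\pi\sigma^2)^{-d/2}g$. Hence $\mathbb E\,g(\mathbf X_i-\mathbf X'_j)$ equals $(\pi\sigma^2)^{d/2}$ times the density at the origin of

$$\mathbf X_i-\mathbf X_j'+\mathbf G\sim\mathcal N\big(\boldsymbol\mu_i-\boldsymbol\mu_j,\tfrac{\sigma^2}{2}A_{i,j}^{-1}\big).$$

Reading off this density gives

$$\mathbb E\,g(\mathbf X_i-\mathbf X'_j)=\sqrt{\det A_{i,j}}\;e^{-(\boldsymbol\mu_i-\boldsymbol\mu_j)^\top A_{i,j}(\boldsymbol\mu_i-\boldsymbol\mu_j)/\sigma^2},$$

and (1) finishes the proof. $\square$

**Agreement with the five-term expression.** For invertible covariances and $c>0$, put $F_i=c\Sigma_i^{-1}$. The expression in [1] is $I-B_{i,j}-B_{j,i}$, where

$$B_{i,j}=\big(I+F_i-(I+F_j)^{-1}\big)^{-1}-(F_i+F_j+F_iF_j)^{-1}.$$

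Let $T=I+F_i^{-1}+F_j^{-1}$ and $M=F_iTF_j=(I+F_i)(I+F_j)-I$, both of which are invertible. The two matrices inverted in $B_{i,j}$ are $M(I+F_j)^{-1}$ and $M$. Thus $B_{i,j}=F_jM^{-1}=T^{-1}F_i^{-1}$, and

$$I-B_{i,j}-B_{j,i}=I-T^{-1}(T-I)=T^{-1}=\big(I+(\Sigma_i+\Sigma_j)/c\big)^{-1}.$$

### A.2 Proof of Theorem 2

Dividing $\mathbf X$, the $\boldsymbol\mu_i$, the $\sigma_i$ and the bandwidth by $\sigma$ changes neither $\Delta$ nor $\varepsilon$. We may therefore take $\sigma=1$, so that $g(\mathbf u)=e^{-\|\mathbf u\|^2}$. Write $v_i=\mathbb E\|\mathbf X_i-\boldsymbol\mu_i\|^2$.

**Step 1: bounding the error by the variances.** The Hessian of $g$ is $(4\mathbf u\mathbf u^\top-2I)e^{-\|\mathbf u\|^2}$. Its eigenvalues lie in $[-2,2]$, because $4re^{-r}\le4/e<2$ for $r\ge0$. By Taylor's theorem,

$$\big|g(\mathbf m+\mathbf w)-g(\mathbf m)-\nabla g(\mathbf m)^\top\mathbf w\big|\le\|\mathbf w\|^2.$$

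Take $\mathbf m=\boldsymbol\mu_i-\boldsymbol\mu_j$ and $\mathbf w=\mathbf X_i-\mathbf X'_j-\mathbf m$. Then $\mathbb E\mathbf w=\mathbf 0$, and independence gives $\mathbb E\|\mathbf w\|^2=v_i+v_j$. Taking expectations removes the linear term. Since also $0\le g\le1$,

$$\big|\mathbb E\,g(\mathbf X_i-\mathbf X'_j)-g(\boldsymbol\mu_i-\boldsymbol\mu_j)\big|\le\min\{1,v_i+v_j\}\le\min\{1,v_i\}+\min\{1,v_j\}.$$

Averaging with weights $\omega_i\omega_j$ and using (1), we get $\Delta\le1$ and $\Delta\le2\sum_i\omega_i\min\{1,v_i\}$, which is (2).

**Step 2: passing to the sub-Gaussian parameters.** By hypothesis, each coordinate $Z$ of $\mathbf X_i-\boldsymbol\mu_i$ satisfies

$$1+\tfrac{t^2}{2}\mathbb EZ^2\le\mathbb E\cosh(tZ)\le e^{t^2\sigma_i^2/2}.$$

Letting $t\to0$ gives $\mathbb EZ^2\le\sigma_i^2$, so $v_i\le d\sigma_i^2<\infty$. Bernoulli's inequality then gives $\alpha_i^{2d}=(1+2\sigma_i^2)^d\ge1+2v_i$. The function $h(v)=1-(1+2v)^{-1/2}$ is increasing and concave, with $h(0)=0$ and $h(1)>2/5$. Consequently,

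$$1-\alpha_i^{-d}\ge h(v_i)\ge\tfrac25\min\{1,v_i\}.$$

Combining the two steps yields

$$\Delta\le\min\{1,5\varepsilon\}\le\sqrt{5\varepsilon}\le\sqrt{8\varepsilon}.\qquad\square$$
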